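# Short Proofs for Posted Pricing with Unknown Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the i.i.d. prophet inequality in which an unknown number $n$ of buyers arrive at independent uniform times. Gravin, Li and Wang proved two principal results in this model: a single threshold, set at the first arrival, is $(\ln 3)/2$-competitive against the prophet, and the optimal policy admits a fully polynomial-time approximation scheme (FPTAS). We give short, self-contained proofs of both.

The original proof of the $(\ln 3)/2$ bound combines a chain of analytic estimates for $n\ge 18$ with a computer verification for $n\le 17$. Ours uses the AM–GM inequality and one change of variables, and can be checked by hand. For the FPTAS, one linear program replaces no-regret learning with Bayesian best responses, and one application of Chebyshev's inequality replaces the analysis of three demand regimes.

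## 1 Introduction

A seller who posts prices for a single item should charge more when many buyers are still to come. The classical pricing rules therefore take the number of buyers, or *demand*, as an input.

**Unknown Demand.** Gravin, Li and Wang [5] let an adversary choose the demand and ask the seller to infer it from the arrival times. They show that the first arrival alone is enough to secure more than half of the prophet's value, and that a nearly optimal policy can be computed efficiently. Our purpose is to simplify the proofs of these two theorems.

### 1.1 Our Setting

There are $n\ge1$ buyers. Their arrival times $t_1\le\dots\le t_n$ are the order statistics of $n$ independent uniform points of $[0,1]$. Their values $v_1,\dots,v_n\ge0$ are i.i.d., independent of the times, and follow a known distribution $F$ with finite positive mean. An online algorithm does not know $n$. It sees the pairs $(t_i,v_i)$ in order and may accept one buyer, at the moment of arrival. We write $\mathsf{ALG}(n)$ for its expected payoff.

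**Benchmarks.** The prophet earns $\mathsf{OFF}(n)=\mathbb E[\max_{i\le n}v_i]$. The best online policy that knows $n$ earns $\mathsf{ON}(n)$, where $\mathsf{ON}(k+1)=\mathbb E[\max\{v,\mathsf{ON}(k)\}]$. Both vanish at $n=0$. Even conditionally on the arrival times, an online algorithm earns at most $\mathsf{ON}(n)\le\mathsf{OFF}(n)$.

**Competitive ratios.** For $B\in\{\mathsf{ON},\mathsf{OFF}\}$, let
$$\gamma_B(\mathsf{ALG})=\inf_{n\ge1}\frac{\mathsf{ALG}(n)}{B(n)},\qquad \gamma_B^*=\sup_{\mathsf{ALG}}\gamma_B(\mathsf{ALG}).$$

**Quantiles.** The quantile $U_i$ of buyer $i$ is drawn uniformly from $[F(v_i^-),F(v_i)]$. This is equivalent to the randomized tie-breaking in [5]. The $U_i$ are independent and uniform on $[0,1]$, and the events $\{v_i>z\}$ and $\{U_i>F(z)\}$ agree almost surely.

### 1.2 Related Work

With known demand, the optimal ratio against the prophet is about $0.745$ [4, 6]. Random arrival times as a substitute for knowing $n$ were used for the secretary problem by Bruss [1] and by Bruss and Samuels [2].

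The closest work is [5], which contains the only earlier proofs of the two theorems that we know of. We keep several of its ideas. In Section 2, these are the comparison of tail probabilities and the function $A$. In Sections 3 and 4, they are the initial observation period, the switch to a known-demand policy when many buyers appear, and the discretization of time by a birthday bound. We prove everything we use from that paper.

Describing stopping policies by a linear program is a standard technique, developed for secretary problems by Buchbinder, Jain and Singh [3]. Perez-Salazar, Singh and Toriello [8] use it, as we do, to maximize the worst of several ratios. The change of variables in Lemma 2.3 adapts the classical evaluation of Frullani's integral.

### 1.3 Our Results

**Single-threshold algorithm.** Section 2 proves [5, Theorem 2.2] for the same rule, with the same constant, and for all $n$ and $F$. The original proof controls the shape of the ratio between the algorithm's and the prophet's tail probabilities. It shows that this ratio is minimized at an endpoint when $n\ge18$, and it checks seventeen polynomial inequalities by computer. We observe that the density of the accepted quantile is a polynomial with nonnegative coefficients, so AM–GM bounds it below by a single power. For every $n$, the problem then reduces to estimating one number.

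**FPTAS for the optimal online algorithm.** Sections 3 and 4 establish the guarantee of [5, Theorem 4.1] against both benchmarks. We use a different and simpler scheme, and do not reanalyze the original one. Its running time is polynomial in $1/\varepsilon$, although of higher degree than in [5]. The only non-elementary tool is that a rational linear program can be solved in time polynomial in its encoding length [7].

## 2 The Single Threshold Algorithm

At the first arrival, the algorithm sets $X=\max\{1-2t_1,0\}$. It accepts the first buyer $i\ge1$ with $U_i\ge X$. Throughout, $c=(\ln3)/2$, so $0.54<c<0.55$.

**Theorem 2.1.** *This algorithm satisfies $\mathsf{ALG}(n)\ge c\cdot\mathsf{OFF}(n)$ for every $n$ and $F$.*

Fix $n$, and let
$$W=\mathbb E\big[1+X+\dots+X^{n-1}\big]$$
be the expected number of buyers that the algorithm inspects.

### 2.1 Reduction to one number

**Lemma 2.2.** $\displaystyle \frac{\mathsf{ALG}(n)}{\mathsf{OFF}(n)}\ge\min\Big\{\frac Wn,\ \frac{W^2}{W+n^2/2}\Big\}.$

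*Proof.* For $x\in[0,1]$ we have $\Pr[X\le x]=((1+x)/2)^n$. Buyer $k$ is accepted exactly when $U_1,\dots,U_{k-1}<X\le U_k$. Hence the accepted quantile has the sub-probability density
$$A(q)=\mathbb E\Big[\mathbb I[X\le q]\sum_{k=0}^{n-1}X^k\Big]=2^{-n}+n2^{-n}\int_0^q(1+x)^{n-1}\sum_{k=0}^{n-1}x^k\,dx. \tag{1}$$
Thus $A(q)=\sum_j a_jq^j$ with all $a_j\ge0$, and
$$\sum_j a_j=A(1)=W,\qquad \sum_j ja_j=A'(1)=\frac{n^2}2.$$
Let $r=\max\{n,\,1+n^2/(2W)\}$. The AM–GM inequality with weights $a_j/W$ gives, for $0\le q\le1$,
$$A(q)\ge Wq^{n^2/(2W)}\ge Wq^{r-1}.$$
So for every $z\ge0$, the algorithm's payoff exceeds $z$ with probability
$$\int_{F(z)}^1A(q)\,dq\ \ge\ \frac Wr\big(1-F(z)^r\big)\ \ge\ \frac Wr\big(1-F(z)^n\big)=\frac Wr\Pr\big[\max_i v_i>z\big].$$
Integrating over $z$ gives the ratio $W/r$, which is the stated minimum. $\square$

### 2.2 The expected number of inspected buyers

**Lemma 2.3.** $W\ge cn+2/9$ *for every* $n\ge1$.

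*Proof.* The variable $m=1-t_1$ has density $nm^{n-1}$. Also $X=\max\{2m-1,0\}$, so $1-X\le2(1-m)$. Since $W=\mathbb E[(1-X^n)/(1-X)]$, restricting to $m\le b$ for some $b\in(1/2,1)$ gives
$$\frac{2W}n\ \ge\ \int_0^b\frac{u^{n-1}}{1-u}\,du-\int_{1/2}^b\frac{m^{n-1}(2m-1)^n}{1-m}\,dm. \tag{2}$$
Put $y=y(m)=m(2m-1)$. On $[1/2,1]$ this function increases from $0$ to $1$ and satisfies
$$y\le m,\qquad 1-y=(1-m)(2m+1),\qquad y'=4m-1.$$

Split the first integral in (2) at $u=y(b)$. Its upper part is at least
$$y(b)^{n-1}\ln\frac{1-y(b)}{1-b}=y(b)^{n-1}\ln(2b+1).$$
In its lower part, substitute $u=y(m)$ and subtract the second integral in (2). The poles cancel, leaving
$$\int_{1/2}^b y^{n-1}\,\frac{(4m-1)-(4m^2-1)}{(1-m)(2m+1)}\,dm=\int_{1/2}^b y^{n-1}\,\frac{4m}{2m+1}\,dm.$$
As $\frac{4m}{2m+1}\ge\frac{4m}3\ge\frac49y'$ on $[1/2,1]$, this is at least $\frac4{9n}y(b)^n$. Adding the two parts and letting $b\to1$ yields $2W/n\ge\ln3+4/(9n)$. $\square$

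*Proof of Theorem 2.1.* Lemma 2.3 gives $W/n\ge c$. By Lemma 2.2, it remains to check that
$$W(W-c)\ge cn^2/2.$$
Since $2/9>0.4c$, we have $W\ge c(n+0.4)$. For $n\ge4$ it follows that
$$W(W-c)\ge c^2(n^2-0.2n-0.24)\ge0.935\,c^2n^2>cn^2/2.$$
For $n\le3$, we read $W=A(1)$ from (1) and use $c<0.55$:

| $n$ | $W$ | $W(W-c)$ exceeds | $cn^2/2$ is below |
|---|---|---|---|
| 1 | $1$ | $1\cdot0.45=0.45$ | $0.275$ |
| 2 | $17/12$ | $1.4\cdot0.85=1.19$ | $1.1$ |
| 3 | $307/160$ | $1.9\cdot1.35=2.565$ | $2.475$ |

This completes the proof. $\square$

## 3 FPTAS Algorithm Description

Fix a benchmark $B\in\{\mathsf{ON},\mathsf{OFF}\}$ and write $\gamma^*=\gamma_B^*$. Let $1/\varepsilon\ge12$ be an integer, and set
$$N=\varepsilon^{-4},\qquad T=\varepsilon^{-9},\qquad P=\{0,1/T,2/T,\dots,1\}.$$

**Offers.** To *offer* $p\in[0,1]$ is to accept the buyer if and only if her quantile is at least $1-p$. This earns
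$$R(p)=\int_{1-p}^1F^{-1}(u)\,du$$
in expectation, which is the most that any acceptance event of probability $p$ can earn. We count an evaluation of $F$, $F^{-1}$, a truncated mean of $F$, or $B(n)$ for $n\le N$ as one step. For an explicitly given finite distribution, all of these take polynomial time.

**The slot model.** In this finite model, $n\le N$ buyers occupy a uniformly random $n$-element set of slots $s_1<\dots<s_n$ in $[T]=\{1,\dots,T\}$. A *slot policy* meets them in order, without knowing $n$, and makes offers from $P$ until one is accepted. Each offer may depend on the slots seen so far and on private randomness.

**The linear program.** Let $r_{n,p}\in[0,1]$ be $R(p)/B(n)$ rounded down to a multiple of $1/T$. The variables are $\lambda$ and $x_{k,s,p}\ge0$ for $k\in[N]$, $s\in[T]$ and $p\in P$. We maximize $\lambda$ subject to
$$\sum_p x_{1,s,p}=1,\qquad \sum_p x_{k+1,s,p}=\sum_{s'<s}\sum_p(1-p)\,x_{k,s',p}\qquad(k<N,\ s\in[T]), \tag{3}$$
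$$\lambda\le V_n(x):=\sum_{k\le n}\sum_{s,p}\frac{\binom{T-s}{n-k}}{\binom Tn}\,r_{n,p}\,x_{k,s,p}\qquad(n\in[N]). \tag{4}$$
A solution $x$ defines a slot policy $\pi_x$. If the $k$-th buyer is in slot $s$, it offers $p$ with probability proportional to $x_{k,s,p}$. It offers $0$ if these weights all vanish or if $k>N$.

**Algorithm 1.**

1. Compute an optimal solution $x$ of the linear program.
2. Reject the buyers in $[0,\varepsilon]$. Let $K$ be their number, and let $\hat n=K/\varepsilon$.
3. If $\hat n\ge(1-\varepsilon)N$, run the optimal known-demand policy for $\hat n-3K$ buyers.
4. Otherwise, cut $(\varepsilon,1]$ into $T$ equal slots and run $\pi_x$, ignoring all but the first buyer in each slot.

## 4 FPTAS Algorithm Analysis

**Theorem 4.1.** *For either benchmark $B$, Algorithm 1 is constructed in time $\mathrm{poly}(1/\varepsilon)$ and has competitive ratio at least $(1-11\varepsilon)\gamma^*_B$.*

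*Proof.* We show that the linear program describes all slot policies, that slot policies are nearly as good as arbitrary algorithms, and that Algorithm 1 wastes few buyers.

**First Step.** Given a slot policy, define
$$x_{k,s,p}=\sum_{s_1<\dots<s_k=s}\Pr[\text{buyer $k$ is reached and offered }p\mid s_1,\dots,s_k].$$
These probabilities depend neither on $n$ nor on later slots. The first buyer is always reached, and buyer $k+1$ is reached exactly when buyer $k$ is reached and not accepted. Hence $x$ satisfies (3).

Each sequence $s_1<\dots<s_k=s$ begins $\binom{T-s}{n-k}$ of the $\binom Tn$ possible sets of slots. So $V_n(x)$ is the expected sum of $r_{n,p}$ over the offers made. There are at most $N$ offers and $N/T\le\varepsilon$, so
$$V_n(x)\le\frac{\text{expected payoff at demand }n}{B(n)}\le V_n(x)+\varepsilon. \tag{5}$$

Conversely, every $x\ge0$ satisfying (3) arises in this way from $\pi_x$. Indeed, let $x'$ be the vector of $\pi_x$. If $x'$ and $x$ agree for the buyers before $k$, then (3) gives $\sum_p x'_{k,s,p}=\sum_p x_{k,s,p}$. The policy divides this total in the proportions of $x$, so the vectors agree for buyer $k$ too.

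**Second Step.** We claim that an optimal solution $x$ satisfies
$$\pi_x\text{ earns at least }(\gamma^*-2\varepsilon)B(n)\text{ in the slot model, for all }n\le N. \tag{6}$$

Take any algorithm $\mathcal A$ for the original model, with ratio $\gamma$, and cut $[0,1]$ into $T$ equal slots. For $n\le N$, two buyers share a slot with probability at most $\binom n2/T\le\varepsilon/2$. Given any arrival times, $\mathcal A$ earns at most $B(n)$. Conditioned on distinct slots, it therefore earns at least $(\gamma-\varepsilon/2)B(n)$. Under this conditioning, the slots form a uniformly random $n$-element set, and the times are independent and uniform within their slots.

Let $p_k=p_k(s_1,\dots,s_k)$ be the probability that $\mathcal A$ accepts buyer $k$, given the slots and that it rejected the earlier buyers. Set $p_k=0$ if it never reaches buyer $k$. As $\mathcal A$ is online, $p_k$ depends neither on $n$ nor on later slots. Reaching buyer $k$ is independent of $v_k$, so given the slots, $\mathcal A$ earns at most
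$$\sum_{k=1}^nR(p_k)\prod_{i<k}(1-p_i).$$

This is exactly the payoff of offering $p_1,\dots,p_n$. Round each offer up to $P$. No factor $R(p_k)$ decreases, and the $k$-th product decreases by at most $(k-1)/T$. Since $R(p_k)\le\mathbb E[v]\le B(n)$, the loss is at most $\binom n2B(n)/T\le\varepsilon B(n)/2$.

We have obtained one slot policy that earns at least $(\gamma-\varepsilon)B(n)$ for all $n\le N$. By (5), the linear program has value at least $\gamma-2\varepsilon$. Taking the supremum over $\mathcal A$ and applying (5) to $\pi_x$ proves (6).

**Third Step.** Now fix any demand $n\ge1$. Let $M=\max\{n,N\}$, and let $\mathcal G$ be the event $|\hat n-n|\le\varepsilon M$. The estimate $\hat n$ has mean $n$ and variance at most $n/\varepsilon$. By Chebyshev's inequality,
$$\Pr[\overline{\mathcal G}]\le\frac{n/\varepsilon}{\varepsilon^2nN}=\varepsilon.$$
Let $L=\hat n-3K$ if line 3 is executed, and let $L$ be the number of occupied slots if line 4 is executed. Condition on $K$ and $L$, and suppose that $\mathcal G$ holds.

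- *In line 3,* we have $\hat n\ge(1-\varepsilon)M$. This follows from the test if $n\le N$, and from $\mathcal G$ otherwise. Hence $\varepsilon M\le2\varepsilon\hat n=2K$, and so $n\ge\hat n-2K$. Therefore
$$n-K\ \ge\ L=(1-3\varepsilon)\hat n\ \ge\ (1-4\varepsilon)n.$$
At least $L$ buyers remain, and the algorithm earns $\mathsf{ON}(L)\ge\gamma^*B(L)$.

- *In line 4,* we have $n<N$, since otherwise $\mathcal G$ would give $\hat n\ge(1-\varepsilon)N$. By symmetry, the occupied slots form a uniformly random $L$-element set. By (6), the algorithm earns at least $(\gamma^*-2\varepsilon)B(L)$. Moreover, $n-L\le K+C$, where $C$ counts the pairs of buyers sharing a slot.

We have $\mathbb E[K]=\varepsilon n$, and $\mathbb E[C]\le\binom n2/T\le\varepsilon$ when $n<N$. Adding the losses from $\overline{\mathcal G}$, line 3 and line 4 gives
$$\mathbb E\big[n-L\cdot\mathbb I[\mathcal G]\big]\le\varepsilon n+4\varepsilon n+(\varepsilon n+\varepsilon)\le7\varepsilon n.$$

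Both benchmarks are concave in the demand, because their increments $\mathbb E[(v-\mathsf{ON}(k))^+]$ and $\mathbb E[(v_{k+1}-\max_{i\le k}v_i)^+]$ are nonincreasing in $k$. As $B(0)=0$, this gives $B(L)\ge(L/n)B(n)$ for $L\le n$. Thus
$$\mathsf{ALG}(n)\ge(\gamma^*-2\varepsilon)\,\mathbb E\big[B(L)\cdot\mathbb I[\mathcal G]\big]\ge(\gamma^*-2\varepsilon)(1-7\varepsilon)B(n).$$
Theorem 2.1 gives $\gamma^*\ge1/2$ for both benchmarks, so the right side is at least $(1-11\varepsilon)\gamma^*B(n)$.

**Running Time.** The linear program has $O(NT^2)$ variables and constraints, with rational coefficients of $O(N\log T)$ bits. It is solved in time $\mathrm{poly}(1/\varepsilon)$ before any buyer arrives [7]. As in [5], the known-demand thresholds in line 3 come from the recursion for $\mathsf{ON}$. This takes at most $K/\varepsilon$ iterations, or $1/\varepsilon$ per buyer already seen. $\square$

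## 5 Open Questions and Future Work

The density of the accepted quantile has nonnegative coefficients for every threshold $\max\{1-\alpha t_1,0\}$ with $\alpha\ge1$, so the AM–GM step applies to this whole family. Experiments in [5] suggest a ratio above $0.59$ near $\alpha=1.57$. Can a refinement of Lemma 2.2 prove this for all $n$? It would also be useful to have a substantially smaller linear program with an equally short analysis.
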